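# Blind Separation of Locally Dominant Non-negative Sources under Non-negative Mixing Takes Θ(√(LN)) Quantum Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chan, Ma, Chi and Wang showed that $N$ locally dominant non-negative sources of length $L$ can be recovered from noise-free mixtures by linear programming, with complexity $O(L^{1.5}(N-1)^2)$. Later methods are linear in $L$, and no classical method can be sublinear. This paper determines the quantum query complexity of the problem when the mixing matrix is non-negative or, more generally, has a known positive combination of its rows. We give a method that returns the exact mixing and demixing matrices, with probability at least $2/3$, after $O(\sqrt{LN})$ queries to the samples. The bound has no logarithmic factor and no dependence on conditioning. We prove a matching lower bound for $N\ge4$ and $L\ge2N$. For arbitrary signed mixing, $N^2\sqrt L$ queries suffice up to logarithmic factors.

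**Index Terms:** Blind separation, Non-negative sources, Local dominance, Quantum query complexity

## 1. INTRODUCTION

Non-negative blind source separation (nBSS) asks for $N$ non-negative signals of length $L$, given $M$ unknown linear mixtures of them. It arises in chemical analysis and in hyperspectral and biomedical imaging. Chan, Ma, Chi and Wang [1] treated it by convex analysis of mixtures of non-negative sources (CAMNS). Their Proposition 1 states that, under local dominance, a sequence of linear programs (LPs) finds all the sources with complexity $O(L^{1.5}(N-1)^2)$. Local dominance is now also called separability [2]. Once the samples are normalized, successive projection solves the problem in $O(LMN)$ operations [3]. The normalization needs at most one LP, for which a strongly polynomial algorithm has recently been announced [4]. Approximate recovery in input-sparsity time is known under further assumptions [5]. All these methods read $\Omega(L)$ samples.

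A quantum computer can avoid this. Running the $N$ steps of successive projection with quantum maximum finding [6] takes about $N\sqrt L$ queries, the best worst-case bound for exact separation that we know of. Polylogarithmic bounds have been reported under additional assumptions on the data and its encoding [7, 8]. Spectral approximations and approximate John ellipsoids can be computed with $\sqrt{LN}$ queries up to logarithmic factors [9, 10], but they do not by themselves give the exact sources.

In this paper we show that, for non-negative mixing, the bounded-error quantum query complexity of exact separation is $\Theta(\sqrt{LN})$. There are two new ingredients. The first is a criterion that exposes a constant fraction of the remaining sources at once, given a coarse enclosing ellipsoid. The second builds that ellipsoid without logarithmic loss, by gradually forgetting old samples. Enclosing ellipsoids were used for separable data by Mizutani [11]. Keeping a sample when its leverage is large, with a determinant bound on the number kept, follows Woodruff and Yasuda [12]. Finding many maxima together follows Dürr, Heiligman, Høyer and Mhalla [13].

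## 2. SYSTEM MODEL

The samples are
$$x[n]=A\,s[n],\qquad n=1,\dots,L,$$
where $A=[a_1,\dots,a_N]\in\mathbb R^{M\times N}$ is unknown and $N$ is known. An index $n$ is *pure* for source $i$ if $s[n]$ is a positive multiple of the unit vector $e_i$. The assumptions of [1] are these.

- **(A1)** Every $s[n]$ is non-negative.
- **(A2)** Every source has a pure index (local dominance).
- **(A3)** $A\mathbf 1=\mathbf 1$.
- **(A4)** $A$ has rank $N$.

Our optimal bound uses one more.

- **(A5)** A vector $h$ is known such that $h^Ta_i>0$ for all $i$.

If $A$ is non-negative, or merely has positive column sums, (A5) holds with $h=\mathbf 1$. Proposition 3 treats the case without (A5).

The data are rational numbers of finite length. A *sample query* is the unitary map $|n,z\rangle\mapsto|n,z\oplus x[n]\rangle$, and an *entry query* returns one entry of $x[n]$ in the same way. An *operation* is an elementary gate, an exact arithmetic operation or comparison, or a memory access. Memory may be read at a superposition of addresses; this matters for operation counts only. The notation $\tilde O$ hides powers of $\log(LM)$.

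It suffices to find one pure index for each source. The corresponding samples form a matrix $X_*=AD$, up to column order, with $D$ positive and diagonal. By (A3) and (A4), the solution of $X_*d=\mathbf 1$ is $d=D^{-1}\mathbf 1$. Hence
$$A=X_*\operatorname{diag}(d),\qquad W=(A^TA)^{-1}A^T,\qquad s[n]=Wx[n].\tag{1}$$
Computing $A$ and $W$ takes $O(MN^2)$ operations. Writing down all $LN$ source values cannot be sublinear, so our output is $A$ and $W$. Any desired $s[n]$ then costs one query.

## 3. CONVEX ANALYSIS OF THE NORMALIZED SAMPLES: THEORY

This section is purely geometric. Its main result is the criterion in Theorem 2. All proofs are in the Appendix.

### 3.1. Some Basic Concepts

Put $b_i=a_i/(h^Ta_i)$ and $v_n=x[n]/(h^Tx[n])$, with $v_n=0$ if $x[n]=0$. Every nonzero $v_n$ lies in the simplex with vertices $b_1,\dots,b_N$, and $v_n=b_i$ exactly when $n$ is pure for source $i$.

Suppose that $r\ge1$ sources remain to be found. Let $P$ project orthogonally onto the complement of the span of the $b_i$ already found, and put $y_n=Pv_n$. The $y_n$ span a space of dimension $r$.

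For a positive semidefinite matrix $G$, the *leverage* of $y$ is $\tau_G(y)=y^TG^\dagger y$ if $y\in\operatorname{range}G$, and $\infty$ otherwise. It is the least $t\ge0$ with $yy^T\preceq tG$, so it cannot increase when $G$ grows. We use the standard identity
$$\tau_{G+yy^T}(y)=\frac{\tau_G(y)}{1+\tau_G(y)},\tag{2}$$
whose right side is read as $1$ if $\tau_G(y)=\infty$. If $G=\sum_c z_cz_c^T$ and $y\in\operatorname{range}G$, then also
$$\tau_G(z_c)\le1,\qquad \sum_c\tau_G(z_c)=\operatorname{rank}G,\qquad \sum_c(z_c^TG^\dagger y)^2=\tau_G(y).\tag{3}$$

A *frame* is a finite list of vectors $z_c=\lambda_cy_{n_c}$ with $\lambda_c>0$. Its *mass* is $\sum_c\lambda_c$, and its matrix is $G=\sum_cz_cz_c^T$. It is a *cover* if $\tau_G(y_n)\le2$ for all $n$.

### 3.2. A Batch nBSS Criterion

Call a sequence $w_1,\dots,w_k$ *$H$-rising* if each $w_t$ has leverage above $1/2$ with respect to $H+\sum_{u<t}w_uw_u^T$. Every subsequence of such a sequence is both $H$-rising and $0$-rising. The first theorem says that rising sequences are short or rare.

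**Theorem 1 (Rising sequences).**

(a) *Let $\operatorname{rank}G\le r$. A $(G/4)$-rising sequence whose members satisfy $\tau_G(w_t)\le1$ has length at most $9r$.*

(b) *For any index set $U$, at most $(3r|U|)^k/k!$ tuples $(n_1,\dots,n_k)\in U^k$ make $y_{n_1},\dots,y_{n_k}$ a $0$-rising sequence.*

Given a cover, define the scores $f_c(n)=z_c^TG^\dagger y_n$. For each $c$, order the indices lexicographically by $(f_c(n),\|v_n\|^2,-n)$. A larger index in this order *beats* a smaller one, and the largest is the *winner* of $c$.

**Theorem 2 (Batch criterion).** *Assume (A1)–(A5). Take a cover of mass at most $\Lambda r$, and put $\alpha=1/(2\Lambda)$. At least $\lceil r/2\rceil$ of its members satisfy $f_c(n_c)\ge\alpha$. Choose any $\lceil r/2\rceil$ of these and call them probes. The winner of each probe is the first pure index of a source not yet found, and the winners account for at least $r/(16\Lambda^2)$ different sources.*

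Thus a rough description of the data leads to exact pure indices, even when other samples are arbitrarily close to pure. It remains to find a cover of mass $O(r)$, and then the winners, with about $\sqrt{Lr}$ queries.

## 4. QUANTUM SEARCH METHOD FOR CAMNS

Our only quantum tool is the search algorithm of Boyer, Brassard, Høyer and Tapp [14]. Given a membership test for a nonempty set $V\subseteq\{1,\dots,L\}$ of unknown size, it returns a member of $V$ after at most $c_0\sqrt{L/|V|}$ tests in expectation. Here $c_0\ge1$ is an absolute constant. The output is uniform on $V$ and independent of the number of tests used. Each test adds $\tilde O(1)$ gates.

A *draw* from $V$ runs this search with a cut-off of $\lceil2c_0\sqrt L\rceil$ tests. It makes up to $p=\lceil\log_2(800N)\rceil$ attempts, and reports that $V$ is empty if all of them fail. If $|V|=t\ge1$, each attempt fails with probability at most $1/(2\sqrt t)$. The draw therefore uses at most $2c_0\sqrt{L/t}$ tests in expectation, and errs with probability at most $2^{-p}t^{-2}$. Along a strictly shrinking sequence of sets, the total error probability is at most $2^{1-p}$.

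Approximate leverages will suffice. A *$\theta$-test* for $G$ is a membership test for any set $V$ with
$$\{n:\tau_G(y_n)>\theta\}\subseteq V\subseteq\{n:\tau_G(y_n)>\theta/2\}.$$
We first analyze *ideal runs*, in which all tests are valid and a draw from a nonempty set continues until it succeeds.

Consider the construction of a cover. If we kept every sample of large leverage at full weight, the mass could grow with $L$. We therefore halve the old coefficients at each stage. Set
$$k=1100r,\qquad K=\lceil512c_0^2\rceil,\qquad \Lambda=6600+K,$$
and let $J$ be the least positive integer with $4^J\ge L/r$.

**Cover procedure.** Start with the empty frame. In stage $j=1,\dots,J$, halve every $\lambda_c$ and then perform $3k$ *trials*. A trial sets up a $1$-test for the current $G$ and searches with a cut-off of $2^j$ tests. If it finds an index $n$, it appends $y_n$ with coefficient $1$.

After stage $J$, set up one $2$-test and list its members by draws, excluding those already listed. Abort if more than $Kr$ are found. Otherwise append them all with coefficient $1$.

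**Lemma 1.** *In an ideal run, the cover procedure uses $O(\sqrt{Lr}+p\sqrt L)$ tests in expectation. It aborts with probability at most $1/2$, and otherwise returns a cover of mass at most $\Lambda r$.*

The idea is that forgetting is cheap to repair, by Theorem 1(a), while samples that were badly covered are absorbed quickly, by Theorem 1(b).

We next find the winners of all the probes together.

**Winner procedure.** Give each probe $c$ the initial *holder* $n_c$. Draw from the set of indices that beat the holder of at least one probe. Let the drawn index replace every holder that it beats. Repeat until the set is empty.

**Lemma 2.** *In an ideal run, the final holders are the winners, and $O(\sqrt{Lr}+p\sqrt L)$ tests are used in expectation.*

The complete method is as follows.

> **Given** query access to the samples, $N$ and $h$.
>
> **Step 1.** Set $r=N$, with no source found.
>
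> **Step 2.** Repeat the cover procedure until it does not abort.
>
> **Step 3.** Choose probes as in Theorem 2 and run the winner procedure.
>
> **Step 4.** Record the distinct winners, and update $r$ and $P$. If $r>0$, return to Step 2.
>
> **Step 5.** Compute $A$ and $W$ from (1).

Each membership test depends on one sample and on stored data, so it costs $O(1)$ sample queries. Random sketches also make it fast.

**Lemma 3.** *The classical work in one cover procedure and one winner procedure takes $\tilde O(rMN)$ operations in expectation, and each test takes $\tilde O(M)$ operations. For any prescribed constant $\gamma$, each test set-up can be made faulty with probability at most $(2L)^{-\gamma}$.*

Theorem 2 and Lemmas 1–3 give the main result.

**Proposition 1.** *Under (A1)–(A5), the method, with a cut-off on its cost, returns a pure index for every source and the exact matrices $A$ and $W$, up to the order of the sources, with probability at least $2/3$. In the worst case it uses*
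$$O(\sqrt{LN})\ \text{sample queries}\qquad\text{and}\qquad\tilde O(M\sqrt{LN}+MN^2)\ \text{operations.}$$

The set of indices returned on success is unique, so a majority vote over $O(\log(1/\delta))$ runs reduces the error probability to $\delta$. The query bound is optimal, and sublinearity requires both quantum access and a positive error probability.

**Proposition 2.** *Let $M=N\ge4$ and $L\ge2N$. Consider algorithms that compute $A$, up to column order, with probability at least $2/3$ under (A1)–(A5) with $h=\mathbf 1$.*

(a) *A quantum algorithm needs $\Omega(\sqrt{LN})$ sample queries, even for non-negative $A$.*

(b) *A quantum algorithm needs $\Omega(N\sqrt{LN})$ entry queries.*

(c) *A classical algorithm needs $\Omega(L)$ sample queries, even for non-negative $A$. So does a quantum algorithm that never returns a wrong answer.*

For $M=N$, Proposition 1 is thus optimal up to constants in both kinds of query. When $L\ge N^3$, its operation count is within logarithmic factors of the number of entries that must be queried.

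Finally, Clarkson's reweighting [15] combined with quantum search can supply $h$. The resulting bound is independent of conditioning. Precision-dependent quantum LP methods [9] are an alternative.

**Proposition 3.** *Under (A1)–(A4) alone, the output of Proposition 1 can be computed with probability at least $2/3$ using $\tilde O(N^2\sqrt L)$ quantum sample queries.*

## 5. CONCLUSIONS

For noise-free, locally dominant sources under non-negative mixing, exact separation has bounded-error quantum query complexity $\Theta(\sqrt{LN})$, against $\Theta(L)$ classically, whenever $N\ge4$ and $L\ge2N$. The exponent $1/2$ in $L$ persists under exactly the assumptions of [1], although we do not determine the optimal dependence on $N$ there. The constants are large and have not been optimized, and we report no simulations.

## 6. APPENDIX: PROOFS

### 6.1. Proof of Theorem 1

(a) Work in the range of $G$, of dimension $d\le r$. If $d=0$, the sequence is empty. Otherwise choose coordinates with $G=I$, so that $\|w_t\|\le1$. Starting from $I/4$, each addition of $w_tw_t^T$ multiplies the determinant by more than $3/2$. For a sequence of length $k$, the arithmetic–geometric mean inequality gives
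$$(3/2)^k\le\det\Big(I+4\sum_tw_tw_t^T\Big)\le(1+4k/d)^d.$$
Since $(3/2)^\xi>1+4\xi$ for $\xi\ge9$, we get $k<9d$.

(b) In any list of vectors $y_n$, at most $3r$ positions have leverage above $1/2$ with respect to the other members. Indeed, by (2) each such position has leverage above $1/3$ with respect to the whole list, and by (3) these leverages sum to at most $r$.

Now order a given $k$-tuple by choosing its last position first, then the one before it, and so on. At most $(3r)^k$ of the $k!$ permutations give a $0$-rising sequence. If $R$ is the number of $0$-rising tuples, counting pairs of a tuple and such a permutation gives $k!\,R\le|U|^k(3r)^k$. ∎

### 6.2. Proof of Theorem 2

The matrix of a cover has rank $r$, and $\tau_G(z_c)=\lambda_cf_c(n_c)$. Members with $f_c(n_c)<\alpha$ contribute at most $\alpha\Lambda r=r/2$ to the sum of leverages in (3). Every other member contributes at most $1$, so there are at least $r/2$ of them.

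For a probe $c$, the score $f_c(n)$ is a linear function of $v_n$ that vanishes at the vertices already found. Its maximum is at least $\alpha>0$. By (A2) all vertices occur among the $v_n$. The maximizing samples therefore lie in a face whose vertices are all maximizers and have not been found. The squared norm is strictly convex, so it attains its maximum over this face only at vertices. The last tie-break selects the first pure index of one such vertex.

The winner $n$ of $c$ has $f_c(n)\ge\alpha$, whereas $\sum_cf_c(n)^2\le2$ by (3). One index thus wins at most $2/\alpha^2=8\Lambda^2$ probes. Hence there are at least $r/(16\Lambda^2)$ distinct winners, and they belong to distinct sources. ∎

### 6.3. Proof of Lemma 1

Let $G_j$ be the matrix after stage $j$, with $G_0=0$. Put $U_j=\{n:\tau_{G_j}(y_n)>1\}$ and $u_j=|U_j|$. Condition on everything before stage $j$, and fix a real number $\xi>0$.

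The vectors appended in stage $j$ form a $(G_{j-1}/4)$-rising sequence. By Theorem 1(a), at most $9r\le k$ of them have indices outside $U_{j-1}$. So among the $3k$ trials, either some $k$ fail, or some $k$ return a $0$-rising tuple from $U_{j-1}$.

The matrix only grows during the trials. Hence, if $u_j\ge\xi$, every set searched in this stage has size at least $\xi$. Given its past, a trial on such a set fails with probability at most $c_02^{-j}\sqrt{L/\xi}$. It returns any specified index with probability at most $1/\xi$.

There are at most $8^k$ ways to choose $k$ trials. A union bound and Theorem 1(b) give
$$\Pr[u_j\ge\xi]\le8^k\Big(\frac{c_0^2L}{4^j\xi}\Big)^{k/2}+\frac{8^k}{k!}\Big(\frac{3ru_{j-1}}{\xi}\Big)^k\le\Big(\frac{64c_0^2L}{4^j\xi}\Big)^{k/2}+\Big(\frac{u_{j-1}}{16\xi}\Big)^k.$$
The last step uses $k!\ge(k/e)^k$ and $24er/k\le1/16$.

For $a\ge0$ and $q\ge2$, we have $\int_0^\infty\min\{1,(a/\xi)^q\}\,d\xi\le2a$. Integrating over $\xi$ and removing the conditioning yields
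$$4^j\,\mathbb Eu_j\le128c_0^2L+\tfrac12\,4^{j-1}\,\mathbb Eu_{j-1}.$$
Since $u_0\le L$, induction gives $4^j\,\mathbb Eu_j\le256c_0^2L$. In particular, $\mathbb Eu_J\le256c_0^2r\le Kr/2$.

The set of the final $2$-test lies in $U_J$, so Markov's inequality bounds the abort probability by $1/2$. Without an abort, its members end with leverage at most $1$, and all other samples have leverage at most $2$. The mass is at most
$$3k(1+\tfrac12+\tfrac14+\cdots)+Kr=\Lambda r.$$

Since $2^J\le2\sqrt{L/r}$, the trials use at most $3k\,2^{J+1}=O(\sqrt{Lr})$ tests. The listing draws from at most $Kr+1$ nonempty sets, all of different sizes. Its expected cost is at most $\sum_{t\le Kr+1}2c_0\sqrt{L/t}=O(\sqrt{Lr})$, plus $O(p\sqrt L)$ for the empty set. ∎

### 6.4. Proof of Lemma 2

Holders only improve, so the searched set shrinks strictly at each draw. It is empty exactly when all holders are winners.

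The procedure has the same law as scanning a uniformly random permutation of the indices and acting on each index that beats a holder. Let $V_t$ be the searched set just before position $t$. It contains no earlier index of the scan. Given the past, position $t$ is therefore acted on with probability $|V_t|/(L-t+1)$.

To be acted on, position $t$ must be the best of the first $t$ positions for some probe. This has probability at most $r/t$, so $\mathbb E|V_t|\le r(L-t+1)/t$. By Jensen's inequality, the successful draws cost in expectation at most
$$2c_0\sqrt L\sum_{t=1}^L\frac{\mathbb E\sqrt{|V_t|}}{L-t+1}\le2c_0\sqrt{Lr}\sum_{t=1}^L\frac1{\sqrt{t(L-t+1)}}\le8c_0\sqrt{Lr}.$$
The final empty draw costs $O(p\sqrt L)$. ∎

### 6.5. Proof of Lemma 3

We use the following bound of Achlioptas [16]. For a fixed vector $f$ and $q$ independent uniform sign vectors $\sigma$, the average of $(\sigma^Tf)^2$ lies in $[\frac34\|f\|^2,\frac54\|f\|^2]$ except with probability $2e^{-\Omega(q)}$. With $q=O(\log 2L)$, this holds for polynomially many vectors at once, with the required failure probability.

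*Stored data.* Keep unnormalized orthogonal bases for the span of the found vertices and for the range of $G$. If $Q$ is the latter basis, also keep $(Q^TGQ)^{-1}$, so that $G^\dagger=Q(Q^TGQ)^{-1}Q^T$. Appending a vector costs $O(MN)$, by Gram–Schmidt and a rank-one or bordered update of the inverse. A frame has $O(r\log2L)$ members.

*Leverage tests.* Project $q$ random sign vectors onto the orthogonal complement of both stored subspaces. If $y_n\in\operatorname{range}G$, all their inner products with $v_n$ vanish. Otherwise each is nonzero with probability at least $1/2$. Accept $n$ if any of them is nonzero.

For $y_n\in\operatorname{range}G$, (3) shows that $\tau_G(y_n)$ is the squared norm of $(z_c^TG^\dagger v_n)_c$. Estimate it using $q$ stored vectors $G^\dagger\sum_c\sigma_cz_c$, and accept if the estimate exceeds $0.7\theta$. When the sketches are accurate for all $n$, this is a $\theta$-test. Its set-up costs $\tilde O(MN)$ and its evaluation costs $\tilde O(M)$. The cover procedure needs $3kJ+1=\tilde O(r)$ set-ups. Indices already listed are excluded by lookup.

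*Winner tests.* We use a dyadic search for large coordinates, as in [17]. An index $n$ can beat the holder of $c$ only if $f_c(n)\ge\alpha$. Put the probes at the leaves of a balanced binary tree. At each node, store a sign sketch for $\sum_cf_c(n)^2$, summed over the leaves below that node. Store also the vectors $G^\dagger z_c$. This costs $\tilde O(Mr^2)$.

To test $n$, descend only into nodes whose estimate is at least $3\alpha^2/4$. Every probe with $f_c(n)\ge\alpha$ is reached. Each entered node has a true sum of at least $3\alpha^2/5$, and the total is at most $2$, so at most $4/\alpha^2=O(1)$ nodes are entered at each depth. We enforce this limit even if a sketch is faulty.

At the leaves reached, compare $n$ with the holders exactly. This costs $\tilde O(M)$, as does updating the holders. By Section 6.4, the expected number of updates is at most $\sum_tr/t=\tilde O(r)$. ∎

### 6.6. Proof of Proposition 1

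Consider first an ideal run. By Theorem 2 its output is correct, and each execution of Step 4 multiplies $r$ by at most $1-1/(16\Lambda^2)$. So $r$ takes $O(\log2N)$ values, which decrease geometrically. Step 2 needs at most two attempts in expectation. By Lemmas 1 and 2, the expected number of tests is
$$O\big(\sqrt{LN}+\sqrt L\log^2(2N)\big)=O(\sqrt{LN}).$$
By Lemma 3, the expected number of operations is $\tilde O(M\sqrt{LN}+MN^2)$.

Couple the actual run with an ideal run that redraws faulty sketches and continues failed draws from nonempty sets. The two agree until the first such event. In expectation the ideal run has $O(N\log2L)$ set-ups, so for a suitable $\gamma$ a faulty one occurs with probability at most $0.01$. It also has, in expectation, at most $3N$ strictly shrinking sequences of draws. A draw therefore errs with probability at most $3N\,2^{1-p}<0.01$.

Stop the method when its queries or operations exceed 20 times the corresponding bound in expectation. By Markov's inequality, the total failure probability is at most $0.12$. ∎

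### 6.7. Proof of Proposition 2

We use Ambainis's adversary bound [18]. Suppose a relation joins inputs with different answers, and each input in it has at least $m$ neighbors. Let $l_{x,i}$ count the neighbors of $x$ that differ from it in bit $i$. If $l_{x,i}\,l_{y,i}\le l$ whenever neighbors $x,y$ differ in bit $i$, then $\Omega(m/\sqrt l)$ quantum queries are needed. Similar combinations of search and counting are used for LP lower bounds in [9].

*An auxiliary problem.* Let $\ell$ be even and $q=2w-1$. The input consists of $g$ groups, each containing $\ell$ strings of $q$ bits. In each group one string is *light*, with weight $w-1$, and the others are *heavy*, with weight $w$. Let $\beta_j\in\{0,1\}$ indicate which half of group $j$ contains the light string. The task is to find the parity of $\sum_j\beta_j$.

Relate two inputs if one arises from the other by changing, within one group, a zero of the light string and a one of a string in the other half. Then $m=g(\ell/2)w^2$. A bit in a light string is changed by at most $(\ell/2)w$ neighbors, and a bit in a heavy string by at most $w$. A bit in which two neighbors differ lies in a light string in exactly one of them. Hence $l=(\ell/2)w^2$, and $\Omega(gq\sqrt\ell)$ queries are needed.

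In (a) and (b) below, $g\le N/2$ and $g=\Theta(N)$. Let $\ell$ be the largest even integer with $g\ell\le L-N$, so that $\ell=\Theta(L/N)$. Unused samples are zero.

(a) Take $q=1$ and $g=\lfloor N/2\rfloor$. Give group $j$ two sensors of its own and one fixed sample $(1,0)$. Encode each heavy string as $(1,1)$ and the light string as $(\beta_j/2,1)$. Since its position determines $\beta_j$, each sample depends on at most one input bit. If $N$ is odd, add a source with its own sensor and pure sample.

All the assumptions hold, and block $j$ of $A$ is
$$\begin{bmatrix}1-\beta_j/2&\beta_j/2\\0&1\end{bmatrix}.\tag{4}$$
Thus $A$ reveals the parity, and $\Omega(g\sqrt\ell)=\Omega(\sqrt{LN})$ sample queries are needed.

(b) Let $q$ be the largest odd integer at most $N/2$, and put $d=q+2$ and $g=N-d$. Prefix each string by $01$ or $10$ according to its half. Encode the resulting string $z$ in group $j$ as $(e_j,z)\in\mathbb R^g\times\mathbb R^d$. Add the $d$ fixed samples $(0,t_i)$, where $t_i=e_i-\mathbf 1/(d+1)$. Every $u\in\mathbb R^d$ satisfies
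$$u=\sum_{i=1}^d(u_i+\mathbf 1^Tu)\,t_i.\tag{5}$$

Let $z_j^*$ be the prefixed light string of group $j$. The $N$ samples $(e_j,z_j^*)$ and $(0,t_i)$ are linearly independent; call them the generators. For a heavy $z$ in group $j$, the vector $u=z-z_j^*$ has sum $1$ and entries at least $-1$. By (5), every sample is a non-negative combination of the generators. Applying (5) to the positive vector $(g+1)\mathbf 1-\sum_jz_j^*$ shows that $(\mathbf 1,(g+1)\mathbf 1)$ is a strictly positive combination of them.

Divide the last $d$ coordinates of all samples by $g+1$. Take as the columns of $A$ the generators multiplied by the coefficients of that positive combination. Then (A1)–(A4) hold, and all column sums are positive. Each entry of the data depends on at most one input bit, and $A$ reveals the prefix of every $z_j^*$. Hence $\Omega(gq\sqrt\ell)=\Omega(N\sqrt{LN})$ entry queries are needed.

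(c) Use $N-2$ sources with their own sensors and pure samples. On the other two sensors, take the fixed samples $(1,0)$ and $(1/2,1)$. Encode each of $L-N$ arbitrary bits as $(1/2,1)$ if it is zero and $(0,1)$ if it is one. The corresponding block of $A$ is (4), with $\beta_j=0$ exactly when some bit is one. So $A$ reveals the OR of these bits. This needs $\Omega(L)$ queries classically, and also with zero quantum error [19]. ∎

### 6.8. Proof of Proposition 3

Ignore zero samples, and say that $h$ *violates* $n$ if $h^Tx[n]\le0$. By (A2), a vector that violates no index satisfies (A5).

For an index set $R$, let $h(R)$ be the minimum-norm solution of $h^Tx[n]\ge1$ for $n\in R$. It exists by (A1) and (A4). By the optimality conditions and Carathéodory's theorem, it equals $h(R')$ for some $R'\subseteq R$ with $|R'|\le N$. So there are at most $(L+1)^N$ such vectors.

Put
$$T=\lceil6N\ln(2L)\rceil,\qquad F=\lceil\log_2(Le^{T/(2N)})\rceil,\qquad m=\big\lceil2N\ln\big(100T(F+1)(L+1)^N\big)\big\rceil.$$
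In round $t\le T$, the *level* of an index is the number of vectors among $h_1,\dots,h_{t-1}$ that violate it. This can be computed with one sample query. From each level $0,\dots,F$, draw $m$ indices uniformly without replacement, or all of them if there are fewer. Let $R$ be the set drawn, and put $h_t=h(R)$. Stop if a further draw finds no index violated by $h_t$. With $O(\log2L)$ attempts per draw, all draws are correct with probability at least $0.99$.

Fix a vector that violates more than a fraction $1/(2N)$ of a level. The drawn indices miss all its violations with probability at most $e^{-m/(2N)}$. By a union bound, with probability at least $0.99$, every $h_t$ violates at most that fraction of each level $0,\dots,F$.

On this event, induction shows that $\sum_n2^{\mathrm{level}(n)}\le Le^{t/(2N)}$ after $t$ rounds, so no level exceeds $F$. If $h_t$ violates any index, then $h_t^Ta_i\le0$ for some $i$, and it violates the first pure index of that source. After $T$ rounds without stopping, one of these $N$ indices would have level at least $T/N$. This would give $2^{T/N}\le Le^{T/(2N)}$, contrary to the choice of $T$.

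The method therefore finds a valid $h$. Drawing from one level takes $\tilde O(\sqrt{Lm})$ queries in expectation, as in Section 6.3. The total is $\tilde O(T(F+1)\sqrt{Lm})=\tilde O(N^2\sqrt L)$. Cut off at 20 times this bound and then apply Proposition 1. The overall failure probability is at most $0.02+0.05+0.12<1/3$. ∎
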